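# Model Selection with Wrong Simulators: Second-order Guarantees and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data cannot identify the right value function among several candidates, even when one candidate is correct and the data cover the target policy. Liu et al. (2025) showed that selection becomes possible given a list of simulators that contains the true environment. We determine what is possible when every simulator is wrong.

We give a hyperparameter-free selector that uses black-box simulators only to weight real temporal-difference errors. Suppose there are $m$ candidates, one of them correct, and $K$ simulators, the best with squared Hellinger error $h$. With $n$ transitions, concentrability $C$ and horizon $H$, the selector's error is
$$\tilde O\Big(\sqrt{CH\log m/n}+CH\,(h+\log K/n)\Big)$$
for both policy evaluation and policy optimization. Its bias is the *square* of the bias that is unavoidable with a simulator and no candidates. We prove matching lower bounds in $C,H,n,h$ and $K$.

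If the simulator's error is bounded at every state, the bias can vanish altogether. We find the exact minimax exponent for every convex notion of error that respects data processing. For example, when transition odds are wrong by a factor of at most $e^\eta$, the exponent is always positive, and it equals $1/2$ if and only if $\gamma\cosh^2\eta\le1$.

## 1 Introduction

An offline reinforcement learning (RL) pipeline produces many value functions, and one of them must be chosen using holdout data. There is no validation loss for this choice, because estimating the Bellman error requires two transitions from the same state. The obstacle is information-theoretic. With two candidates, one of them correct, and bounded concentrability, the required sample size still grows with the state space (Foster et al., 2022). Model-free selectors therefore rely on stronger notions of coverage (Xie and Jiang, 2021; Jia et al., 2024; Liu et al., 2025).

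Practitioners often have simulators as well. Liu et al. (2025) asked whether this side information can improve on model-free selection, and gave selectors that work under ordinary concentrability. Their guarantees assume that one simulator is exactly the real environment. Without that assumption, their regression-based selector can inherit the simulator's full bias. This raises the question we study: **how much does a wrong simulator help in choosing the right value function?**

Our contributions are:

1. **A selector that squares the simulator's error (Section 3).** Sim-Tournament satisfies an oracle inequality in which the simulators' inaccuracy, their number and their Monte Carlo noise all enter at second order. Its sample complexity is linear in the horizon, for both evaluation and optimization. Without a simulator, optimization requires a quadratic dependence even under Bellman completeness (Xi and Xie, 2026).

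2. **Matching lower bounds (Section 4).** The rate is optimal in $C,H,n,h$ and $K$. In large state spaces, the error that more data cannot remove is $\Omega(1)$ with candidates alone, $\Omega(\sqrt{CHh})$ with a simulator alone, and $\Theta(CHh)$ with both.

3. **Exact rates for uniformly accurate simulators (Section 5).** A fixed, wrong simulator can be enough for consistency. One formula gives the minimax exponent for every convex error model that respects data processing. It exhibits a phase transition at per-step error of order $H^{-1/2}$.

## 2 Preliminaries and Selection Problem

**Markov decision process.** The real environment is $(\mathcal S,\mathcal A,P^\star,R,\gamma,d_0)$, with $\mathcal S,\mathcal A$ finite but arbitrarily large and $\gamma\in(0,1)$. Write $x=(s,a)$ and $H=1/(1-\gamma)$. Rewards are scaled so that $R(x)\in[0,1-\gamma]$, and hence every return $J(\pi)$ lies in $[0,1]$. The normalized discounted occupancy of $\pi$ is $d^\pi$. The notation $\lesssim$ hides absolute constants.

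**Data.** We have two independent holdout sets $\mathcal D_1,\mathcal D_2$. Each has $n$ i.i.d. tuples $(x,r,s')$ with $x\sim\mu$, $r=R(x)$ and $s'\sim P^\star(\cdot|x)$. The distribution $\mu$ is unknown. We write $\mathbb E$ for expectations under the data distribution and $\mathbb E_{\mathcal D}$ for sample averages.

**Candidates.** We are given $Q_1,\dots,Q_m:\mathcal S\times\mathcal A\to[0,1]$ and consider two tasks.

- **Evaluation** of a policy $\pi$. Let $V_i(s)=\mathbb E_{a\sim\pi(\cdot|s)}Q_i(s,a)$ and $\mathrm{err}(i)=\mathbb E_{d_0\times\pi}|Q_i-Q^\pi|$. This bounds the error of $\mathbb E_{d_0}V_i$ as an estimate of $J(\pi)$. We assume $d^\pi\le C\mu$.
- **Optimization.** Let $V_i(s)=\max_aQ_i(s,a)$, let $\pi_i$ be greedy for $Q_i$, and let $\mathrm{err}(i)=J(\pi^\star)-J(\pi_i)$ for an optimal policy $\pi^\star$. We assume $d^\pi\le C\mu$ for $\pi\in\{\pi^\star,\pi_1,\dots,\pi_m\}$.

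In both tasks, the temporal-difference (TD) error and the Bellman residual of $Q_i$ are
$$z_i(x,s')=Q_i(x)-R(x)-\gamma V_i(s')\in[-1,1],\qquad b_i(x)=\mathbb E[z_i\mid x].$$
Let $\varepsilon_Q=\min_i(\mathbb E\,b_i^2)^{1/2}$. This is zero when the list contains the true value function.

**Simulators.** We are given kernels $P_1,\dots,P_K$. We can sample $s'\sim P_k(\cdot|x)$ at any $x$, but cannot evaluate probabilities. With $D^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$ denoting squared Hellinger distance, define
$$h_k=\mathbb E_{x\sim\mu}\,D^2\big(P^\star(\cdot|x),P_k(\cdot|x)\big),\qquad h=\min_kh_k .$$
The candidates need not come from the simulators. The selector knows none of $C$, $\varepsilon_Q$ and $h$.

## 3 New Simulator-Assisted Selector

### 3.1 Challenges of Selection with Wrong Simulators

A correct candidate satisfies $\mathbb E[w(x)z_i]=0$ for every *instrument* $w$. To expose a wrong candidate, we need an instrument that is correlated with its unknown residual $b_i$. The natural choice is to compute $b_i$ in a simulator. However, the simulated residual can be off by $\sqrt h$ times the standard deviation of $V_i(s')$, and smaller residuals are lost in this error.

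We instead simulate the *difference* of two TD errors, $g=z_i-z_j$. If $Q_j$ is correct, then $g$ has conditional mean $b_i$, just as $z_i$ does. But $g$ contains no reward, and its second moment is controlled by its own mean. For evaluation,
$$\mathbb E_{d^\pi}[g^2]\le2X,\qquad X:=\mathbb E_{d^\pi}|b_i| .$$
The simulator's error on $g$ is therefore about $\sqrt{ChX}+Ch$, which shrinks together with the signal $X$. The signal remains visible down to $X\approx Ch$, corresponding to a value error of $CHh$.

### 3.2 Sim-Tournament

At each logged $x$, draw $l$ fresh next states from each simulator, and let $\hat{\mathbb E}_k$ average over the draws from $P_k$. Let $\Lambda=\{2^{-t}:t=0,\dots,\lceil\log_2n\rceil\}$. For $i,j\in[m]$ and $\lambda\in\Lambda$, define
$$g=z_i-z_j,\qquad N=g^2+\lambda\,(z_j^2+1/H),\qquad \mathcal W_{ij\lambda}=\left\{\frac{\hat{\mathbb E}_k\,g}{40\,\big(\hat{\mathbb E}_kN+|\hat{\mathbb E}_k\,g|\big)}:k\in[K]\right\}.\tag{1}$$

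The selector has two stages.

1. **Choose instruments.** For each $(i,j,\lambda)$, let
$$\hat w_{ij\lambda}\in\arg\max_{w\in\mathcal W_{ij\lambda}}\mathbb E_{\mathcal D_1}[\,wg-3w^2N\,],\qquad \omega_{ij\lambda}=\lambda\,\hat w_{ij\lambda}/10 .$$
2. **Test candidates.** Return $\hat\imath\in\arg\min_i\mathcal L(Q_i)$, where
$$\mathcal L(Q_i)=\max_{j,\lambda}\ \mathbb E_{\mathcal D_2}\big[\,\omega_{ij\lambda}\,z_i-3\,\omega_{ij\lambda}^2\,(z_i^2+1/H)\,\big].$$

Simulated states enter only through the instruments. The other factors in both objectives use real transitions. The procedure takes $2nKl$ simulator steps, and $l$ is only a computational budget. All proofs are in Appendix B.

**Theorem 1.** *Let $L=\log(4m^2|\Lambda|/\delta)$. For either task, with probability at least $1-\delta$,*
$$\mathrm{err}(\hat\imath)\ \lesssim\ H\sqrt C\,\varepsilon_Q+\sqrt{\frac{CHL}{n}}+CH\Big(h+\frac1l+\frac{\log K}{n}\Big).$$

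The first term is the usual guarantee for an oracle that can evaluate Bellman errors exactly. When $\varepsilon_Q=0$, accuracy $\varepsilon$ is reached with
$$n=\tilde O\Big(\frac{CH\log m}{\varepsilon^2}+\frac{CH\log K}{\varepsilon}\Big),\qquad\text{provided that}\qquad h+\frac1l\lesssim\frac{\varepsilon}{CH}.$$
In particular, a simulator learned on separate data at the Hellinger rate $n^{-1/4}$ is enough for selection at the rate $n^{-1/2}$.

**Comparison to Liu et al. (2025).** Their model-based setting is the case $\varepsilon_Q=h=0$ and $K=m$. Their regression-based selector has error $O(H\sqrt{C^\pi\log m/n})$, where $C^\pi\le C$ is a $\chi^2$ version of concentrability. In terms of $C$, Theorem 1 saves a factor $\sqrt H$.

The gap is larger when the simulator is wrong. With $K=1$, their selector minimizes the Bellman error of the simulator, so it returns the simulator's own value function whenever that is a candidate. On the three-state instance of Appendix B.2, its error is of order $\sqrt{CHh}$.

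**Comparison to Xi and Xie (2026).** They prove that offline policy optimization needs $\Omega(H^2/\varepsilon^2)$ samples, even with two Bellman-complete candidates. They also show that $\tilde O(CH\log m/\varepsilon^2)$ samples suffice if the *true* environment can be queried repeatedly at the same state. Theorem 1 attains this rate from offline data, with the repeated queries sent to a wrong simulator.

## 4 Matching Lower Bounds

In the following result, the learner is given $R$, $d_0$ and the complete transition tables of the simulators. It need not return one of the candidates.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for all $\gamma\ge1/2$, $C\ge8$, $h\in[0,1]$ and $n\ge1$.*

*(a) Let $K\ge2$. For every estimator $\hat J$ based on $n$ transitions, there is an instance with two candidates, one of them correct, concentrability at most $C$, and $K$ simulators with $\min_kh_k\le h$, on which*
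$$|\hat J-J(\pi)|\ge c\,\min\Big\{1,\ \sqrt{\frac{CH}{n}}+CH\Big(h+\frac{\log K}{n}\Big)\Big\}$$
*with probability at least $1/4$. The same bound holds for the suboptimality of any learned policy. Both statements hold even if $\mu$ is known.*

*(b) Given one simulator with error at most $h$ and no candidates, every estimator has error at least $c\min\{1,\sqrt{CHh}\}$ with probability at least $1/4$ on some instance with concentrability at most $C$.*

Thus, under realizability and with enough simulation, Theorem 1 is minimax optimal up to the factor $\sqrt L$ in one term. Part (b) shows that real data cannot square the simulator's bias without the candidates.

## 5 Exact Rates for Uniformly Accurate Simulators

The bias in Theorem 2(a) comes from rare transitions on which the simulator is badly wrong. Many simulators are instead moderately wrong everywhere. We now characterize this case for evaluation with $Q^\pi$ among the candidates.

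**Error models.** An *error model* $\mathfrak B$ assigns to each distribution $p$ on a finite set a closed convex set $\mathfrak B(p)\ni p$ of distributions on that set. It must respect data processing:
$$p'\in\mathfrak B(p)\ \Longrightarrow\ p'W\in\mathfrak B(pW)\quad\text{for every Markov kernel }W\text{ between finite sets}.$$
We exclude the trivial model $\mathfrak B(p)\equiv\{p\}$. Balls in the usual $f$-divergences and Rényi divergences are error models. Simulator $k$ is *$\mathfrak B$-accurate* if $P^\star(\cdot|x)\in\mathfrak B(P_k(\cdot|x))$ for all $x$.

For $q>1$, define
$$\Psi(q)=\sup_p\ \sup_{p_0,p_1\in\mathfrak B(p)}\ \sum_y\frac{p_1(y)^q}{p_0(y)^{q-1}},\qquad q^\star=\sup\big(\{1\}\cup\{q>1:\gamma\Psi(q)\le1\}\big),$$
where $0/0=0$ and a positive number divided by zero is $\infty$.

**An abstaining instrument.** As $P$ ranges over $\mathfrak B(P_k(\cdot|x))$, the mean $\mathbb E_{s'\sim P}\,g(x,s')$ ranges over a closed interval. Let $\tilde e(x)$ be the point of this interval nearest to zero, and add $\tilde e/60$ to $\mathcal W_{ij\lambda}$. This instrument vanishes wherever the simulator cannot certify the sign of the residual.

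We may add such instruments for several simulators and error models, for example over a grid of radii. Only one of them has to be valid. Let $K'$ bound the resulting size of $\mathcal W_{ij\lambda}$.

**Theorem 3.** *Fix an error model $\mathfrak B$. Suppose that $Q^\pi$ is a candidate and that some simulator is $\mathfrak B$-accurate.*

*(a) With that simulator's abstaining instrument included, with probability at least $1-\delta$, for every $q\in(1,2]$ with $\gamma\Psi(q)<1$,*
$$\mathrm{err}(\hat\imath)\lesssim\big(1-\gamma\Psi(q)\big)^{-1/q}\Big(\frac{CH(L+\log K')}{n}\Big)^{1-1/q}.$$

*(b) Let $m=2$, $K=1$ and $C\ge4$. On some instance, every estimator of $J(\pi)$ has error at least $cn^{-1/2}$ with probability at least $1/4$. If $\gamma\Psi(q)>1$, the same holds with $cn^{-(1-1/q)}$. The estimator may know the simulator exactly, the instance may depend on the estimator and on $n$, and $c>0$ depends only on $\mathfrak B,\gamma,q$.*

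*Consequently, for fixed $\gamma$, $C\ge4$ and $m\ge2$, the minimax error at confidence $0.9$ is $n^{-\alpha+o(1)}$, where*
$$\alpha=\min\{1/2,\ 1-1/q^\star\}.$$

Three examples follow. Their values of $\Psi$ are computed in Appendix B.4.

**Wrong odds.** Let $p'\in\mathfrak B(p)$ if $p'(y)p(y')\le e^\eta p'(y')p(y)$ for all $y,y'$. Then $\alpha>0$ for every finite $\eta$, and
$$\alpha=\tfrac12\iff\gamma\cosh^2\eta\le1\iff\tanh\eta\le H^{-1/2}.$$
At this threshold, the simulator's own prediction can be off by a constant: a drift of order $H^{-1/2}$ changes the probability that an $H$-step random walk ends above zero by a constant. Such a simulator nevertheless supports selection with the parametric exponent.

**Wrong drift.** Suppose the next state is a function of $x$ and a Gaussian input. The simulator gets the input's mean wrong by at most $\eta$ standard deviations, in an arbitrary state-dependent way. This idealizes the wrong gravity constants in the experiments of Liu et al. (2025). For the corresponding error model,
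$$q^\star=\tfrac12\Big(1+\sqrt{1+2\eta^{-2}\log(1/\gamma)}\Big),$$
so $\alpha=1/2$ exactly when $4\eta^2\le\log(1/\gamma)$.

**Total variation and Hellinger balls.** For every positive radius, $\Psi\equiv\infty$ and $\alpha=0$. Making the Hellinger bound of Theorem 1 uniform over states does not yield any polynomial rate.

## 6 Limitations, Future Directions, and Conclusion

A simulator that is too inaccurate to predict returns can still show which real TD errors to examine. We have quantified this for both average and uniform simulator error. Several questions remain.

**Data and coverage.** The lower bounds use i.i.d. transitions from a distribution that need not be the occupancy of a behavior policy. Theorems 2(b) and 3(b) also use that $\mu$ is unknown. Full trajectories may permit better rates. Our optimization guarantee requires coverage of every candidate's greedy policy.

**Remaining gaps.** We have not shown that the terms involving $1/l$ and $\varepsilon_Q$ are optimal. Theorem 3 determines the exponent of $n$ but not the dependence on $H$. Unlike Theorem 1, it assumes that its instrument is computed without Monte Carlo error.

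**Practice.** The numerical constants in the selector were chosen to keep the proofs short. We have not evaluated the method empirically.

## References

- P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- M. G. Azar, R. Munos, H. J. Kappen (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- D. Blackwell (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.*
- G. Chamberlain (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics*.
- J. Dong, A. Roth, W. J. Su (2022). Gaussian differential privacy. *JRSS B*.
- D. J. Foster, A. Krishnamurthy (2021). Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. *NeurIPS*.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
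- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- N. Kallus, M. Uehara (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*.
- P. Liu, L. Zhao, S. Agarwal, J. Liu, A. Huang, P. Amortila, N. Jiang (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. *NeurIPS*; arXiv:2502.08021.
- M. Mehrabi, S. Wager (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
- Y. Ollivier (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
- A. Rakhsha, A. Wang, M. Ghavamzadeh, A. Farahmand (2022). Operator splitting value iteration. *NeurIPS*.
- P. R. Rosenbaum (2002). *Observational Studies*. Springer.
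- A. Tamar, S. Mannor, H. Xu (2014). Scaling up robust MDPs using function approximation. *ICML*.
- L. van der Laan, N. Kallus (2026). Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.
- L. van der Laan, V. Syrgkanis, N. Kallus (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Z. Wang, D. Zhou, J. C. S. Lui, W. Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- S. Xi, T. Xie (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753.
- T. Xie, N. Jiang (2020). Q* approximation schemes for batch reinforcement learning: A theoretical comparison. *UAI*.
- T. Xie, N. Jiang (2021). Batch value-function approximation with only realizability. *ICML*.

## Appendix A: Other Related Works

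**Tournaments.** Pairwise comparison of value functions is due to Xie and Jiang (2021). Instruments computed from simulators appear in the sign-flip selector of Liu et al. (2025). Their model-free selector needs a linear coverage condition, which Amortila et al. (2026) study further. Van der Laan, Syrgkanis and Kallus (2026) use candidate differences and quadratic penalties to obtain oracle inequalities. They require either a coercivity condition or an accurate candidate for $d^\pi/\mu$. A black-box simulator does not supply that ratio.

**Second-order errors.** Doubly robust estimation gives products of value and occupancy-ratio errors (Kallus and Uehara, 2022). Weighted fitted Q-evaluation has higher-order dependence on ratio error under realizability and an interpolation condition (van der Laan and Kallus, 2026). Both need a ratio model. Rakhsha et al. (2022) use an inaccurate model to accelerate value iteration, given access to the true transition operator. Wang et al. (2024) obtain horizon-free rates from likelihoods in a realizable model class.

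**Techniques we build on.** Dividing a conditional mean by a conditional variance follows the theory of optimal instruments (Chamberlain, 1987). Xi and Xie (2026) use a normalization like (1) for a single candidate under the true dynamics. Our bound on $z_j^2$ in Lemma 4 is a version of their residual form of the total-variance argument (Azar et al., 2013). The identity for $g^2$ is a Dirichlet-form identity (see Ollivier, 2018), and (5) underlies the policy-loss bound of Xie and Jiang (2020). Inequalities like (2) are standard in first-order bounds (Foster and Krishnamurthy, 2021). The planted cell in Appendix B.2 adapts the construction of Foster et al. (2022).

**Error models.** The odds model comes from sensitivity analysis (Rosenbaum, 2002), and the Gaussian model from Dong et al. (2022). Tamar et al. (2014) obtain contraction for robust MDPs when likelihood ratios are at most $1+O(1/H)$. Mehrabi and Wager (2024) derive slow rates from heavy-tailed occupancy ratios. In Theorem 3 the true ratio is bounded, and the heavy tail belongs to dynamics that the simulator cannot rule out.

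## Appendix B: Proofs

Auxiliary notation is local to each subsection.

### B.1 Proof of Theorem 1

Expectations include the simulator draws, which are independent of the real $s'$ given $x$. Note that $|g|\le2$ and $g^2\le N\le6$. Write $e(x)=\mathbb E[g\mid x]=b_i(x)-b_j(x)$.

**Lemma 1.** *If $Y^2\le S\le1/64$, then for $n$ i.i.d. copies and any $u>0$, with probability at least $1-2e^{-u}$,*
$$\mathbb E[Y-5S]-u/n\ \le\ \mathbb E_{\mathcal D}[Y-3S]\ \le\ \mathbb E[Y-S]+u/n .$$

*Proof.* Let $Z=Y-3S$. Then $|Z|\le\frac{11}8\sqrt S\le1$, so $Z^2\le2S$. Since $e^t\le1+t+t^2$ on $[-1,1]$, we have $\mathbb E\exp(\pm Z)\le\exp(\pm\mathbb EZ+2\mathbb ES)$. Apply Markov's inequality to the product over the sample. ∎

**Lemma 2 (tournament).** *Suppose each $\mathcal W_{ij\lambda}$ contains at most $K'$ functions of $x$ and its simulator draws, all bounded in absolute value by $1/20$. Let $j$ attain $\varepsilon_Q$, let $i=\hat\imath$, and set $\sigma=H\varepsilon_Q^2+L/n$. With probability at least $1-\delta$, for all $\lambda\in\Lambda$ and $w\in\mathcal W_{ij\lambda}$,*
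$$\mathbb E[wg-5w^2N]\le\frac{2\log K'}{n}+\frac{22\sigma}{\lambda}.$$

*Proof.* Apply Lemma 1 to every first-stage objective with $u=L+\log K'$. Conditionally on the first stage, apply it to every second-stage objective with $u=L$. All these bounds hold together with probability at least $1-\delta$.

For any instrument $\omega$, we have $|\omega b_j|\le\omega^2/H+Hb_j^2/4$. Hence
$$\mathcal L(Q_i)\le\mathcal L(Q_j)\le H\varepsilon_Q^2/4+L/n .$$
Now take $\hat w=\hat w_{ij\lambda}$ and $\omega=\lambda\hat w/10$. Since $z_i=g+z_j$, we have $5z_i^2+6/H\le10N/\lambda$. Therefore
$$\mathcal L(Q_i)+\frac Ln\ge\mathbb E\big[\omega z_i-5\omega^2(z_i^2+1/H)\big]\ge\frac{\lambda}{10}\,\mathbb E[\hat wg-\hat w^2N]-\frac{H\varepsilon_Q^2}4 .$$
The two displays give $\mathbb E[\hat wg-\hat w^2N]\le20\sigma/\lambda$. Finally, the choice of $\hat w$ gives
$$\mathbb E[wg-5w^2N]\le\mathbb E[\hat wg-\hat w^2N]+2(L+\log K')/n,$$
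and $L/n\le\sigma/\lambda$. ∎

**Lemma 3 (simulated instruments).** *Fix $i,j,\lambda,k$ and let $w$ be the corresponding instrument in (1). There is a function $y\ge0$ of $x$ and its simulator draws such that*
$$|e|\le3y\sqrt{\mathbb E[N\mid x]}+7y^2,\qquad \mathbb Ey^2\le160\,\mathbb E[wg-5w^2N]+105\,(h_k+2/l).$$

*Proof.* Write $\|f\|_p=(\mathbb E_pf^2)^{1/2}$. The triangle and Cauchy–Schwarz inequalities give
$$\big|\|f\|_p-\|f\|_{p'}\big|\le\|f\|_\infty D(p,p'),\qquad|\mathbb E_pf-\mathbb E_{p'}f|\le D(p,p')\big(\|f\|_p+\|f\|_{p'}\big).\tag{2}$$

Fix $x$. Let $e,e_k,\hat e$ be the means of $g$ under $P^\star$, $P_k$ and $\hat{\mathbb E}_k$. Let $\rho^2,\rho_k^2,\hat\rho^2>0$ be the corresponding means of $N$. Define
$$t=D\big(P^\star(\cdot|x),P_k(\cdot|x)\big)+\frac{|\hat e-e_k|}{\rho_k}+\frac{|\hat\rho^2-\rho_k^2|}{\sqrt6\,\rho_k}.$$
Since $g^2\le N$ and $N^2\le6N$, each of the last two terms has second moment at most $1/l$. Thus $\mathbb Et^2\le3(h_k+2/l)$.

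Apply the first part of (2) to $\sqrt N$, and use $|\hat\rho-\rho_k|\le|\hat\rho^2-\rho_k^2|/\rho_k$. Any two of $\rho,\rho_k,\hat\rho$ then differ by at most $\sqrt6\,t$. The second part of (2), applied to $g$, gives
$$|e-\hat e|\le2t\max\{\rho,\rho_k\}\le2t\min\{\rho,\hat\rho\}+5t^2.\tag{3}$$

Let $v=40w=\hat e/(\hat\rho^2+|\hat e|)$, $\iota=v\hat e$ and $y^2=\iota+t^2$. Then $|v|\le1$ and $v^2\hat\rho^2\le\iota$, so
$$ve\ge\iota-2t\sqrt\iota-5t^2\ge\iota/2-7t^2,\qquad v^2\rho^2\le2\iota+12t^2 .$$
Consequently,
$$we-5w^2\rho^2=\frac{ve-v^2\rho^2/8}{40}\ge\frac{y^2-35t^2}{160}.$$
Taking expectations proves the second claim.

For the first claim, the identity $\hat e^2=\iota(\hat\rho^2+|\hat e|)$ implies $|\hat e|\le\iota+\sqrt\iota\,\hat\rho$. By (3),
$$|e|\le\iota+\sqrt\iota\,(\rho+\sqrt6\,t)+2t\rho+5t^2\le3y\rho+7y^2 .\qquad∎$$

**Lemma 4 (self-bounding).** *Fix $i,j,\lambda$. Let $\Pi_0=\{\pi\}$ for evaluation and $\Pi_0=\{\pi_i,\pi_j\}$ for optimization. Set $X=\max_{\pi'\in\Pi_0}\mathbb E_{d^{\pi'}}|e|$ and $\beta=(C\,\mathbb Eb_j^2)^{1/2}$. Then for every $\pi'\in\Pi_0$,*
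$$\mathbb E_{d^{\pi'}}N\le10X+2\lambda(\beta+1/H),\qquad\mathrm{err}(i)\le2H(X+\beta).$$

*Proof.* Every occupancy $d$ satisfies the flow identity
$$\mathbb E_df(s)=(1-\gamma)\mathbb E_{d_0}f+\gamma\,\mathbb E_df(s').$$
In particular, $\gamma\mathbb E_df(s')^2\le\mathbb E_df(s)^2$. If $d\le C\mu$, then also $\mathbb E_d|b_j|\le\beta$.

Let $\Delta=Q_i-Q_j$ and $U=V_i-V_j$, so that $g=\Delta(x)-\gamma U(s')$. Expanding squares,
$$g^2=2\Delta g-\Delta^2+\gamma^2U(s')^2,\qquad z_j^2=2Q_jz_j-Q_j^2+(R+\gamma V_j(s'))^2 .$$
By convexity, $(R+\gamma V_j(s'))^2\le1/H+\gamma V_j(s')^2$. So for $d=d^{\pi'}$ with $\pi'\in\Pi_0$,
$$\mathbb E_dg^2\le2X+\mathbb E_d[U(s)^2-\Delta(x)^2],\qquad\mathbb E_dz_j^2\le2\beta+\frac1H+\mathbb E_d[V_j(s)^2-Q_j(x)^2].\tag{4}$$

*Evaluation.* The last term of each bound in (4) is nonpositive by Jensen's inequality, which proves the first claim. Iterating $|Q_i-Q^\pi|\le|b_i|+\gamma\,\mathbb E\big[|Q_i-Q^\pi|(s',a')\mid x\big]$, with $a'\sim\pi(\cdot|s')$, gives $\mathrm{err}(i)\le H\,\mathbb E_{d^\pi}|b_i|\le H(X+\beta)$.

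*Optimization.* For $f\in\{i,j\}$, let $G_f(x)=V_f(s)-Q_f(x)\ge0$. For any policy $\pi'$, the flow identity gives
$$\mathbb E_{d^{\pi'}}[G_f+b_f]=(1-\gamma)\big(\mathbb E_{d_0}V_f-J(\pi')\big).\tag{5}$$
Subtracting the cases $f=i$ and $f=j$ shows that $\mathbb E_{d^{\pi'}}[G_i-G_j+e]$ does not depend on $\pi'$. Since $G_f=0$ under $\pi_f$,
$$\mathbb E_{d^{\pi_j}}G_i+\mathbb E_{d^{\pi_i}}G_j=\mathbb E_{d^{\pi_i}}e-\mathbb E_{d^{\pi_j}}e\le2X .$$
As $U(s)-\Delta(x)=G_i-G_j$, the last term of each bound in (4) is at most $2\mathbb E_d[G_i+G_j]\le4X$. This proves the first claim. Finally, (5) with $f=j$ gives
$$(1-\gamma)\,\mathrm{err}(i)=\mathbb E_{d^{\pi_i}}[G_j+b_j]-\mathbb E_{d^{\pi^\star}}[G_j+b_j]\le2X+2\beta.\qquad∎$$

**Completing the proof.** Take $i,j,\sigma$ as in Lemma 2, and let $\tau=h+1/l+\log K/n$. It suffices to show that $\mathrm{err}(i)\lesssim\sqrt{CH\sigma}+CH\tau$. Since $\mathrm{err}(i)\le1$, we may assume $CH(\sigma+\tau)\le1$. Then $H\beta\le\sqrt{CH\sigma}\le1$ and $\sigma/(\sigma+\tau)\ge1/n$. Choose $\lambda\in\Lambda$ with
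$$\frac{\sigma}{\sigma+\tau}\le\lambda\le\frac{2\sigma}{\sigma+\tau}.$$

Apply Lemma 3 to the best simulator and set $\kappa=C\,\mathbb Ey^2$. By Lemma 2, $\kappa\lesssim C(\tau+\sigma/\lambda)$. Hence $\kappa\lesssim C(\sigma+\tau)$ and $\lambda\kappa\lesssim C\sigma$. The first bound of Lemma 3, Cauchy–Schwarz and Lemma 4 give
$$X\le3\sqrt{\kappa\,(10X+4\lambda/H)}+7\kappa,\qquad\text{so}\qquad X\lesssim\kappa+\sqrt{\lambda\kappa/H}.$$
Therefore $\mathrm{err}(i)\le2H(X+\beta)\lesssim CH(\sigma+\tau)+\sqrt{CH\sigma}$. Since $CH\sigma\le\sqrt{CH\sigma}$, the theorem follows. ∎

### B.2 Proof of Theorem 2

Each state has one action unless stated otherwise. States $\mathsf G$ and $\mathsf B$ are absorbing, with rewards $1-\gamma$ and $0$, and hence values $1$ and $0$. All other rewards in the evaluation instances of this subsection are zero. These instances only need $C\ge4$.

We use Le Cam's method. If two mixtures of instances have returns $J_0,J_1$ and data laws within total variation $1/2$, then on some instance the estimator errs by at least $|J_0-J_1|/2$ with probability at least $1/4$.

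**Lemma 5 (hiding).** *Partition the states into singletons and large cells of $M$ states. Consider two instances in which every state of a large cell has probability $O(1/M)$ under $\mu$ and under each $P^\star(\cdot|s)$, and rewards are constant on cells. Suppose the laws of the $n$ pairs $(\mathrm{cell}(s),\mathrm{cell}(s'))$ are within total variation $\zeta$. After a uniformly random permutation within each cell, the two data laws are within total variation $\zeta+O(n^2/M)$.*

*Proof.* With probability $1-O(n^2/M)$, no state of a large cell occurs twice among the $2n$ observed states. On this event, given the cells, the permuted states are uniformly random distinct members of their cells under either instance. ∎

Whenever we use the lemma, $d_0$, the candidates and the reference simulator are invariant under the permutations. Permuting then preserves returns, realizability, concentrability and that simulator's error. We always take $M$ sufficiently large.

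**The term $\sqrt{CH/n}$.** The initial state $s_0$ loops with probability $\gamma$. Otherwise it exits to $\mathsf G$ or $\mathsf B$, with conditional probabilities $\frac12+\theta b$ and $\frac12-\theta b$, where $\theta=\pm1$. The return is $\frac{\gamma}{1+\gamma}(\frac12+\theta b)$, so the two returns differ by at least $2b/3$.

Let $\mu(s_0)=1/C$ and split the remaining mass between $\mathsf G$ and $\mathsf B$ equally. List both models as simulators and both value functions as candidates. The laws of one tuple have $D^2\le8b^2/(CH)$. Squared Hellinger distance is subadditive over products, and $D$ bounds total variation. Taking $b=\frac18\min\{1,\sqrt{CH/n}\}$ proves this term.

**Part (b).** Replace $s_0$ by a large cell. The initial state is uniform in the cell, and a loop redraws the state uniformly. Each state has a sign, and conditionally on exiting it goes to $\mathsf G$ with probability $\frac12\pm b$ according to that sign. In instance $\theta=\pm1$, a fraction $\frac12+\frac\theta4$ of the states is positive. The returns differ by at least $b/3$.

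Let $\mu$ spread mass $1/C$ uniformly over each sign class, and split the rest between $\mathsf G$ and $\mathsf B$ equally. Concentrability is at most $C$, and the law of the cell pair does not depend on $\theta$. The simulator with $b=0$ has error at most $8b^2/(CH)$. Take $b=\frac14\min\{1,\sqrt{CHh}\}$ and apply Lemma 5.

**The term $CHh$.** Fix $0<p\le1-\gamma$ and $\theta\in\{0,1\}$. The states are $s_0,\mathsf G,\mathsf B,\mathsf U$ and one large cell, half of whose states are *planted*. The process starts at $s_0$ and moves as follows.

- From $s_0$, go to a uniform planted state with probability $p$, and otherwise stay.
- From a planted state, go to $\mathsf G$ with probability $(1+\theta\gamma)/4$, and otherwise to $\mathsf B$.
- From an unplanted state, go to $\mathsf U$ with probability $1/2$, to $\mathsf G$ with probability $(1-\theta\gamma)/4$, and otherwise to $\mathsf B$.
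- From $\mathsf U$, go to $\mathsf G$ if $\theta=1$ and to $\mathsf B$ if $\theta=0$.

Every state of the cell has value $\gamma(1+\theta\gamma)/4$. The value function thus depends only on $\theta$, and these two functions are the candidates. Their returns differ by
$$\frac{\gamma^3p}{4(1-\gamma+\gamma p)}\ge\frac{pH}{64}.$$

Let $\mu$ put mass $1/C$ on $s_0$, mass $2p/C$ uniformly on the cell, none on $\mathsf U$, and the rest equally on $\mathsf G$ and $\mathsf B$. The occupancy of the cell is at most $p$ and is uniform on the planted half, and $\mathsf U$ is never reached. So concentrability is at most $C$.

Under $\mu$, the cell leads to $(\mathsf G,\mathsf U,\mathsf B)$ with probabilities $(\frac14,\frac14,\frac12)$ for both values of $\theta$. Lemma 5 therefore applies with $\zeta=0$.

Let the simulator $\bar P$ use these three probabilities throughout the cell, enter the whole cell uniformly from $s_0$ with probability $p$, and send $\mathsf U$ to $\mathsf B$. Since $D^2$ is at most the $\ell_1$ distance, its error is at most $5p/C$. Take $p=\min\{1-\gamma,Ch/5\}$.

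**The term $CH\log K/n$.** Let $K_0=\lfloor K/2\rfloor$. If $K_0<256$, the first term already gives the bound, so assume $K_0\ge256$. Use the preceding construction with $p=\min\{1-\gamma,\ C\log K_0/(6n)\}$.

The likelihood ratio of one tuple relative to $(\mu,\bar P)$ lies in $[0,2]$. It equals one outside an event of probability $3p/C$. The ratio for $n$ tuples therefore has second moment at most $\exp(3np/C)\le\sqrt{K_0}$.

For each $\theta$, sample $K_0$ planted sets independently and uniformly. By Cauchy–Schwarz, the mixture over the sampled sets is within expected total variation $\frac12K_0^{-1/4}\le\frac18$ of the mixture over all planted sets. Fix samples attaining this bound, and list the resulting $2K_0$ models as simulators. The two finite mixtures are within total variation $\frac14+O(n^2/M)$, and the truth is always listed. This proves the third term.

Lists are padded to length $K$ by repetition. The largest of the three bounds gives part (a) for evaluation, and $\mu$ is the same throughout each family.

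**Optimization.** Build each evaluation instance with $C/2$ in place of $C$. Add an initial state with two actions. One leads to $s_0$, and the other to an absorbing state whose value is the midpoint of the two possible returns. Halve $\mu$ and give mass $1/6$ to each of the three new pairs.

Every policy has concentrability at most $C$, and $Q^\star$ is one of two known functions. The optimal first action identifies $\theta$. So with probability at least $1/4$ on some instance, the learned policy gives the wrong action probability at least $1/2$ and loses a constant fraction of the gap. ∎

### B.3 Proof of Theorem 3

**Upper bound.** Let $Q_j=Q^\pi$ and $i=\hat\imath$. The true mean $e(x)$ lies in the interval defining $\tilde e(x)$, so $\tilde e\,e\ge\tilde e^2$. For $w=\tilde e/60$ we have $|w|\le1/30$, and $N\le6$ gives $\mathbb E[wg-5w^2N]\ge\mathbb E\tilde e^2/120$. Lemma 2 with $\lambda=1$ yields
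$$\mathbb E\tilde e^2\lesssim(L+\log K')/n .$$

Choose $\tilde P(\cdot|x)\in\mathfrak B(P_k(\cdot|x))$ attaining $\tilde e(x)$. Then $\Delta=Q_i-Q^\pi$ satisfies
$$\Delta(x)=\tilde e(x)+\gamma\,\mathbb E_{s'\sim\tilde P(\cdot|x),\,a'\sim\pi(\cdot|s')}\Delta(s',a').$$
Since $\Psi(q)<\infty$, the kernel $\tilde P$ is absolutely continuous with respect to $P^\star$. Let $\ell_t$ be the likelihood ratio of the first $t$ transitions, and let $\mathbb E_\pi$ refer to real trajectories. Conditioning one step at a time gives $\mathbb E_\pi\ell_t^q\le\Psi(q)^t$. Hölder's inequality with $q'=q/(q-1)\ge2$ gives
$$\mathrm{err}(i)\le\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[\ell_t\,|\tilde e(x_t)|\big]\le\big(1-\gamma\Psi(q)\big)^{-1/q}\big(H\,\mathbb E_{d^\pi}|\tilde e|^{q'}\big)^{1/q'}.$$
Part (a) follows from $|\tilde e/2|^{q'}\le\tilde e^2/4$ and $d^\pi\le C\mu$.

**Biased coins and the parametric bound.** Choose $p'\in\mathfrak B(p)$ and $y_0$ with $p'(y_0)\ne p(y_0)$. The two kernels
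$$y\mapsto\mathrm{Ber}\Big(\tfrac12\pm\tfrac12\big(\mathbf 1\{y=y_0\}-p(y_0)\big)\Big)$$
send $p$ to a fair coin and $p'$ to coins of bias $\pm\bar\beta$, for some $\bar\beta>0$. By convexity,
$$\mathrm{Ber}(\tfrac12+\beta)\in\mathfrak B\big(\mathrm{Ber}(\tfrac12)\big)\qquad\text{for all }|\beta|\le\bar\beta.\tag{6}$$

Let $s_0$ lead to $\mathsf G$ with probability $\frac12\pm\beta$ and otherwise to $\mathsf B$, where $\beta=\min\{\bar\beta,1/(8\sqrt n)\}$. Take $\mu$ uniform on the three states, and a simulator that uses a fair coin. The data laws are within total variation $\sqrt{8n\beta^2}<1/2$, and the returns differ by $2\gamma\beta$. This proves the $n^{-1/2}$ bound.

**Choosing a rare event.** Suppose $\gamma\Psi(q)>1$. Choose $p_0,p_1\in\mathfrak B(p)$ with $\gamma\sum p_1^qp_0^{1-q}>1$. For $\rho\le1/2$ the reciprocal of an integer, define
$$k_c=(1-\rho)p_c+\rho p\quad(c=0,1),\qquad k_\star=(1-\rho)k_0+\rho k_1,\qquad\bar k=\rho k_0+(1-\rho)k_1 .$$
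The target policy will follow $k_\star$, while the data will appear to follow $\bar k$. These two distributions have a common support $\mathcal Y$, and tend to $p_0$ and $p_1$ as $\rho\to0$. By lower semicontinuity, we can fix $\rho$ so that $Z=\sum\bar k^qk_\star^{1-q}>1/\gamma$.

Let $\nu=\bar k^qk_\star^{1-q}/Z$, and set
$$A=\log(1/\gamma)+\mathrm{KL}(\nu\|k_\star),\qquad B=\log(1/\gamma)+\mathrm{KL}(\nu\|\bar k).$$
Then $qB-(q-1)A=-\log(\gamma Z)<0$. Fix $\xi\in(0,A)$ with $(B+\xi)/(A-\xi)\le1-1/q$.

Let $E\subset\mathcal Y^T$ consist of the words on which the averages of $\log(\nu/k_\star)$ and $\log(\nu/\bar k)$ are both within $\xi$ of their $\nu$-means. By the law of large numbers, $\nu^{\otimes T}(E)\ge1/2$ for all $T\ge T_0$. Taking $T=\max\{T_0,\lceil\log(4n)/(A-\xi)\rceil\}$ gives, for some $c_0>0$ independent of $n$,
$$\gamma^Tk_\star^{\otimes T}(E)\le e^{-T(A-\xi)}\le\frac1{4n},\qquad\gamma^T\bar k^{\otimes T}(E)\ge\tfrac12e^{-T(B+\xi)}\ge c_0\,n^{-(1-1/q)}.\tag{7}$$

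**The two instances.** Besides $\mathsf G$ and $\mathsf B$, there is a large cell $(u,o)$ for every word $u$ of length $|u|\le T$ and every bit $o$. Its reward is $(1-\gamma)o$. In each cell, a fraction $\rho$ of the states has type $1$ and the rest have type $0$. The process starts uniformly in the cell $(\emptyset,0)$ with probability $\rho$, and otherwise at $\mathsf B$.

Let $\kappa=(1-\gamma)\rho\bar\beta$, and define
$$\Delta(u)=\kappa\,\gamma^{T-|u|+1}\,\bar k^{\otimes(T-|u|)}\{u':uu'\in E\},\qquad\beta_c(u)=\frac{\Delta(u)-\gamma\sum_yk_c(y)\Delta(uy)}{\gamma(1-\gamma)\rho}\quad(|u|<T).$$
Since $0\le\Delta\le\gamma\kappa$, we have $|\beta_c|\le\bar\beta$. Since $\Delta(u)=\gamma\sum_y\bar k(y)\Delta(uy)$, we also have
$$\rho\,\beta_0(u)+(1-\rho)\,\beta_1(u)=0.\tag{8}$$

In instance $\theta\in\{0,1\}$, a state of type $c$ with word $u$ moves as follows.

- If $|u|<T$, then with probability $1-\rho$ it draws $y\sim p_c$ and an independent fair bit $o'$. With probability $\rho$ it instead draws $y\sim p$ and an independent bit $o'\sim\mathrm{Ber}(\frac12+\theta\beta_c(u))$. It moves to a uniform state of the cell $(uy,o')$.
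- If $|u|=T$, it moves to $\mathsf G$ with probability $\frac12+\theta\kappa\mathbf 1\{u\in E\}$, and otherwise to $\mathsf B$.

The simulator always uses $y\sim p$ and fair coins. It is $\mathfrak B$-accurate in both instances, by (6), data processing and convexity.

**Realizability.** Under $\theta=0$, the value $Q^{(0)}$ of a cell is $(1-\gamma)o$ plus a function of $|u|$. Under $\theta=1$, the value is $Q^{(0)}+\Delta$, with $\Delta=0$ on $\mathsf G$ and $\mathsf B$. Indeed, at $|u|<T$ its Bellman equation reduces to
$$\Delta(u)=\gamma(1-\gamma)\rho\,\beta_c(u)+\gamma\sum_yk_c(y)\Delta(uy),$$
which is the definition of $\beta_c$. At $|u|=T$ it reduces to $\Delta(u)=\gamma\kappa\mathbf 1\{u\in E\}$.

These two functions are constant on cells, and they are the candidates. By (7), their returns differ by $\rho\Delta(\emptyset)\ge\rho\kappa\gamma c_0\,n^{-(1-1/q)}$.

**Coverage.** Let $a(u)=(1-\gamma)\gamma^{|u|}k_\star^{\otimes|u|}(u)$, so that $\sum_ua(u)\le1$. Give each cell $(u,o)$ data mass $a(u)/4$. Spread a share $\rho$ of it uniformly over type $0$ and a share $1-\rho$ uniformly over type $1$. Split the remaining mass, which is at least $1/2$, equally between $\mathsf G$ and $\mathsf B$.

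Real trajectories enter each cell uniformly, so their letters are i.i.d. from $k_\star$. The occupancy of $(u,o)$ is thus uniform within the cell and has mass at most $\rho\,a(u)$. Each type has data mass at least $\rho\,a(u)/4$, so concentrability is at most $4$.

**Indistinguishability.** By (8), the law of the next cell given the current cell under $\mu$ does not depend on $\theta$, except at words in $E$. By (7), these have data mass at most $1/(4n)$. Lemma 5 applies with $\zeta=1/4$, and Le Cam's method proves part (b).

**The exponent.** Every $q>q^\star$ has $\gamma\Psi(q)>1$, so part (b) bounds the exponent above by $\min\{1/2,1-1/q^\star\}$. If $1<q<q^\star$, choose $\tilde q>q$ with $\gamma\Psi(\tilde q)\le1$. Monotonicity of Rényi divergence in its order gives
$$\Psi(q)\le\Psi(\tilde q)^{(q-1)/(\tilde q-1)}<1/\gamma .$$
So part (a) applies to every such $q\le2$, which gives the matching bound. If $q^\star=1$, the trivial error bound of $1$ suffices. ∎

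### B.4 Calculations for the Examples

**Wrong odds.** The constraints are linear in $p'$. They say that $p'$ and $p$ have the same support and that $p'/p$ varies by a factor of at most $e^\eta$. A Markov kernel averages this ratio, so this is an error model.

For $p_0,p_1\in\mathfrak B(p)$, the ratio $\ell=p_1/p_0$ lies in an interval $[t,\Gamma t]$, where $\Gamma=e^{2\eta}$ and $t\le1$. Thus $\Psi(q)\le\Gamma^{q-1}$, and $q^\star>1$. Moreover, $(\ell-t)(\Gamma t-\ell)\ge0$ gives
$$\mathbb E_{p_0}\ell^2\le(1+\Gamma)t-\Gamma t^2\le\frac{(1+\Gamma)^2}{4\Gamma}=\cosh^2\eta .$$
Equality holds for $p\propto(e^\eta,1)$, $p_0\propto(e^{2\eta},1)$ and $p_1\propto(1,1)$. Hence $\Psi(2)=\cosh^2\eta$. If $\gamma\cosh^2\eta\le1$, then $q^\star\ge2$. Otherwise, continuity in $q$ for this example gives $\gamma\Psi(q)>1$ for some $q<2$, so $\alpha<1/2$.

**Wrong drift.** Let $\Phi$ be the standard normal distribution function. Put $p'\in\mathfrak B(p)$ if
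$$\mathbb E_{p'}\varphi\le\Phi\big(\Phi^{-1}(\mathbb E_p\varphi)+\eta\big)\qquad\text{for every }[0,1]\text{-valued }\varphi .$$
These constraints are linear in $p'$ and preserved by Markov kernels. By the Neyman–Pearson lemma, they hold for any finite-valued function of a Gaussian input whose mean is shifted by at most $\eta$ in Mahalanobis norm.

Let $p_0,p_1\in\mathfrak B(p)$. Applying the constraint to $1-\varphi$ for $p_0$ and to $\varphi$ for $p_1$ gives
$$\mathbb E_{p_1}\varphi\le\Phi\big(\Phi^{-1}(\mathbb E_{p_0}\varphi)+2\eta\big).$$
Blackwell's (1953) theorem states that if one pair of distributions admits tests at least as powerful as another pair at every level, then a Markov kernel maps the first pair to the second. So $(p_0,p_1)$ is an image of $(\mathcal N(0,1),\mathcal N(2\eta,1))$, and data processing gives $\Psi(q)\le\exp(2q(q-1)\eta^2)$.

Finite quantizations of $p_0=\mathcal N(-\eta,1)$, $p=\mathcal N(0,1)$ and $p_1=\mathcal N(\eta,1)$ approach this value, so the bound is an equality. Solving $\gamma\Psi(q)=1$ gives the stated $q^\star$.

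**Total variation and Hellinger balls.** A ball of positive radius around a point mass contains both that point mass and a distribution with larger support. Hence $\Psi(q)=\infty$ for all $q>1$.
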